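# On the Nonparametric Estimation of the Conditional Mode for Almost Every Besov Density

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the estimation of the conditional mode without any assumption of unimodality, uniqueness or curvature. The joint density is positive on $[0,1]^{d+1}$ and belongs to a Besov space $B^s_{p,q}$ with $s>1+(d+1)/p$. For almost every such density, in the sense of prevalence, one adaptive wavelet estimator converges almost surely at an explicit rate in each $L_r$, $0<r<\infty$. No estimator attains a better exponent for almost every density. When $s>4+(d+1)/p$, we also obtain, for almost every density, a uniform rate for the graph of the conditional mode over interior compact sets, across jumps and flat peaks. Its exponent changes between $d=1$ and $d\ge2$, and is optimal when $p=\infty$.

**Keywords:** conditional mode; adaptive estimation; wavelet thresholding; prevalence; Besov spaces

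**MSC:** 62G05; 62G07; 62G20; 28C20

## 1. Introduction

Let $(Y_i,X_i)_{i\ge1}$ be independent vectors in $[0,1]\times[0,1]^d$, $d\geq1$, with a common positive continuous density $f$, and put $D=d+1$. The conditional density of $Y_1$ given $X_1=x$ is proportional to $f(\cdot,x)$. The conditional mode $\Theta(x)$ is therefore defined by

$$f(\Theta(x),x)=\max_{0\le y\le1}f(y,x),\tag{1}$$

the smallest solution being taken in case of a tie.

Kernel estimators of $\Theta$ are studied in [1,2]. Bouzebda and Chesneau [3] use a zero of a linear wavelet estimator of the derivative. They obtain almost sure rates over Besov spaces for a unique nondegenerate mode, and leave fully adaptive estimation open. Conditions on the shape of the peak also underlie the rates for an ordinary mode [4–7] and more recent work on modal regression [8–10].

However, one reason given in [3] for predicting by the mode is that the conditional density need not be unimodal. Peaks can then exchange their ranks, merge or flatten as $x$ varies, and these events survive small perturbations of $f$. The usual conditions exclude them. Simply dropping the conditions makes the minimax problem void, since two densities arbitrarily close to the uniform one can have distant modes.

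We therefore ask what can be achieved for *almost every* density of a Besov space, in the sense of [11,12]. We maximize the thresholding estimator of [13], which does not use the Besov indices, and prove the following for $s>1+D/p$.

- For almost every $f$, the $L_r$ error is at most $n^{-\beta/\max(r,r_*)}$ up to a logarithmic factor, with $\beta$ and $r_*$ given in (4). For each $0<r<\infty$, no estimator has a better exponent for almost every $f$.
- For $s\geq 2$, the resulting exponent at almost every $x$ is $(s-1)/(2s+D)$, whatever $p$ is. For $p=\infty$, the pointwise exponent is smallest at $s=2$: the problem becomes easier for rougher densities as well as for smoother ones.
- If $s>4+D/p$, the graph of the conditional mode of almost every $f$ is recovered uniformly over interior compact sets. The rate is that of a first derivative if $d=1$, and that of a second derivative for every $d\ge2$. Both exponents are optimal when $p=\infty$.

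The closest earlier work that we know of is by Fraysse [14], who showed that the prevalent rates of classical function estimators equal the minimax ones. Here the two notions differ completely. Random wavelet series are used to establish prevalence in [15], and almost sure uniqueness of a global optimum, without rates, is treated in [16]. Our upper bound borrows the viewpoint of smoothed analysis [17,18], the idea of an isolation lemma [19], and the exponential perturbations of [20]. The result on graphs combines a transversality count [21] with a stability argument in the style of Robinson [22].

Section 2 defines the estimator. Section 3 contains the pointwise and $L_r$ rates and the lower bounds. Section 4 treats general estimators and uniform convergence, and Section 5 concludes.

## 2. Estimation Procedures

### 2.1. Multiresolution Analysis

Let $(\psi_\lambda)$ be the tensor product wavelet basis of $L_2([0,1]^D)$ from [23], with regularity $S>3$; see also [24]. The level of $\lambda$ is $|\lambda|\ge j_0$, and the scaling functions are counted in level $j_0$. At level $j$, the functions $\psi_\lambda$ are supported in boxes $Q_\lambda$ with sides at most $C2^{-j}$ and bounded overlap, and $|\partial_y^i\psi_\lambda|\le C2^{j(i+D/2)}$ for $i\le3$. With $c_\lambda(g)=\int g\psi_\lambda$, the norm of $B^s_{p,q}$, $0<s<S$, is

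$$\|g\|=\Big\|\Big(2^{j(s+D/2-D/p)}\big\|(c_\lambda(g))_{|\lambda|=j}\big\|_{\ell_p}\Big)_j\Big\|_{\ell_q}.$$

We also decompose the response axis. For $\delta=2^{-l}$, $l\ge2$, let $J_k=[(k-1)\delta,k\delta]$, $1\le k\le2^l$, and let $I_k$ be the union of the cells $J_{k'}$ with $|k'-k|\le5$. For a family $u=(u_k(x))$, put

$$\|u\|_{(P)}=\Big(\int\sum_k|u_k(x)|^P\,dx\Big)^{1/P},$$

with a supremum if $P=\infty$. For a nonnegative array $a=(a_\lambda)$ and $t>0$, put

$$m_{j,k}(a;x)=2^{jD/2}\max\{a_\lambda:\ |\lambda|=j,\ Q_\lambda\cap(I_k\times\{x\})\ne\emptyset\},$$

$$\omega_k(a,t;x)=\sum_j\min(1,2^j\delta)\,m_{j,k}(a\wedge t;x).$$

Finally, $E_{i,k}(g;x)$ is the uniform distance on $I_k$ from $\partial_yg(\cdot,x)$ to the polynomials of degree less than $i$. These quantities are estimated in Appendix A.

### 2.2. Main Estimator

Let $t_n=n^{-1/2}\log n$ and $\hat c_\lambda=n^{-1}\sum_{i\le n}\psi_\lambda(Y_i,X_i)$. Define

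$$\hat f_n=\sum_{2^{|\lambda|D}\le t_n^{-2}}\hat c_\lambda\,I(|\hat c_\lambda|>2t_n)\,\psi_\lambda.\tag{2}$$

The estimator $\hat\Theta_n(x)$ is the smallest maximizer of $\hat f_n(\cdot,x)$. It requires neither a smoothness index nor an estimate of the design density.

## 3. Assumptions and Main Results

### 3.1. Assumptions

We make two assumptions.

**(A.1)** $f$ belongs to the set $\mathcal F$ of densities in $B^s_{p,q}$ that are bounded away from zero.

**(A.2)** $1\le p,q\le\infty$ and $1+D/p<s<S$.

Thus $f\in C^1$, and $\mathcal F$ is open in the affine space $\mathcal A=\{g\in B^s_{p,q}:\int g=1\}$.

A Borel set $\mathcal N\subset\mathcal A$ is *shy* if there is a random element $W$ of $B^s_{p,q}$, with tight law and $\int W=0$, such that

$$\mathbb P(f_0+W\in\mathcal N)=0\quad\text{for every }f_0\in\mathcal A.\tag{3}$$

We call $W$ a probe. A property holds for *almost every* $f\in\mathcal F$ if it holds outside a shy set. In finite dimension, shy means Lebesgue null. Shy sets have empty interior, and countable unions of shy sets are shy [12]. By conditioning on a small ball and translating, one can make the norm of a probe arbitrarily small.

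Estimators are taken jointly measurable in the sample and $x$, so the exceptional sets below are Borel.

The rates are expressed through

$$\sigma=s-\frac1p,\quad \beta=\frac{\sigma}{2\sigma+D},\quad \kappa=\frac{1-2\beta}{p},\quad r_*=1+(1-\kappa)\min\Big(s-1,\frac1{s-1}\Big).\tag{4}$$

We have $1<r_*\le2$. With $\theta=(s-(s-1)/p)/\sigma$, a direct calculation gives

$$\alpha:=\frac{\beta}{r_*}=\begin{cases}\dfrac{s-1}{2s+D},&s\ge2,\\[2mm]\dfrac1{2s+D\theta},&s<2.\end{cases}$$

### 3.2. Main Result

**Theorem 1.** *Suppose that (A.2) holds. For almost every $f\in\mathcal F$, the maximizer in (1) is unique for almost every $x$, and there is a nonrandom $M\in L_{r_*}([0,1]^d)$, with values in $[0,\infty]$, such that, almost surely, for all large $n$ and all $x$,*

$$|\hat\Theta_n(x)-\Theta(x)|\le M(x)(\log n)^{9/r_*}n^{-\alpha}.$$

*In particular, for every $0<r<\infty$,*

$$\|\hat\Theta_n-\Theta\|_r=O\big((\log n)^9\,n^{-\beta/\max(r,r_*)}\big)\quad\text{a.s.}$$

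**Proof.** *Step 1: reduction to a deterministic property.* For the indices in (2), $\|\psi_\lambda\|_\infty\le C/t_n$. Bernstein's inequality gives $\mathbb P(|\hat c_\lambda-c_\lambda(f)|>t_n)\le2e^{-c\log^2n}$. The omitted coefficients are at most $C2^{-|\lambda|(1+D/2)}\le t_n$ for large $n$. By the Borel–Cantelli lemma, almost surely for large $n$,

$$|c_\lambda(\hat f_n-f)|\le3\min(|c_\lambda(f)|,t_n)\quad\text{for all }\lambda.\tag{5}$$

Let $N=2^i\le n<2N$, $t=t_N$ and $L=\log N$. By (5), the oscillation of $(\hat f_n-f)(\cdot,x)$ on $I_k$ is at most $\omega_k^f=C_0\,\omega_k(|c(f)|,t;x)$, where $C_0$ depends only on the basis.

Call $J_k$ *ambiguous at tolerance $v$* if it contains a maximizer $y$ of $f(\cdot,x)$, and $f(y,x)-f(z,x)\le v$ for some $z\in J_{k'}$ with $2\le|k-k'|\le5$. Let $\Delta_N(f,x)$ be the supremum of $4\delta$ over the scales $\delta$ at which some $J_k$ is ambiguous at tolerance $\omega_k^f$, with $\sup\emptyset=0$.

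Suppose that $y$ maximizes $f(\cdot,x)$ and that $z\ne y$ maximizes $\hat f_n(\cdot,x)$ or $f(\cdot,x)$. At the scale with $2\delta<|y-z|\le4\delta$, the cell of $y$ is ambiguous. Hence $|y-z|\le\Delta_N(f,x)$. It therefore suffices to prove that almost every $f$ satisfies the Borel condition

$$\sum_i i^{-9}2^{i\beta}\int\Delta_{2^i}(f,x)^{r_*}dx<\infty.\tag{6}$$

Indeed, one then takes $M(x)^{r_*}=C\sum_i i^{-9}2^{i\beta}\Delta_{2^i}(f,x)^{r_*}$. The bound for $r>r_*$ follows because the error is at most one.

*Step 2: the probe.* Let $\xi_1,\xi_2$ be uniform on $[0,1]$ and let the $\xi_{lk}$ be standard exponential, all independent. Let $\chi$ be smooth, equal to one on $[-1,0]$ and supported in $[-2,1]$. Up to a centering constant, set

$$W=\begin{cases}\xi_1y+\xi_2y^2,&s\ge2,\\ \xi_1y+\sum_{l\ge2}l^{-3}2^{-ls}\sum_{k=1}^{2^l}\xi_{lk}\chi(2^ly-k),&s<2.\end{cases}$$

Since $\max_k\xi_{lk}=O(l)$ almost surely, the series converges in $B^s_{\infty,1}\subset B^s_{p,q}$, by (A1).

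Fix $f_0\in\mathcal A$, and put $f=f_0+W$ and $a_\lambda=|c_\lambda(f_0)|+2^{-|\lambda|(s+D/2)}$. Almost surely, $|c_\lambda(f)|/a_\lambda$ is bounded. Hence, for large $N$, all the tolerances $\omega_k^f$ are dominated by the nonrandom quantities

$$\omega_k:=L\,\omega_k(a,t;x).$$

Let $\bar\Delta_N$ be defined as $\Delta_N$, with these larger tolerances. Lemma A1 gives

$$\|\omega\|_{(1/\kappa)}\le\varepsilon:=CL^2t^{2\beta},\qquad\text{and}\qquad\|\omega\|_{(2)}\le CL^2t^{2\alpha}\delta^{1/2}\ \text{ if }s\ge2.\tag{7}$$

*Step 3: three probability bounds.* Fix $x$ and $\delta$. Write $g=f(\cdot,x)$, and let $\pi_k$ be the probability that $J_k$ is ambiguous at tolerance $\omega_k$.

For $|k-k'|\ge2$, the difference $\max_{J_k}g-\max_{J_{k'}}g$ is monotone in $\xi_1$, with slope at least $\delta$ in absolute value. Ambiguity places one of at most eight such differences in $[0,\omega_k]$. Thus, even conditionally on all the other variables,

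$$\pi_k\le8\omega_k/\delta.\tag{8}$$

Next let $s\ge2$ and $1<k<2^l$. On $I_k$, the derivative $g'$ is within $E=E_{2,k}(f_0;x)$ of an affine function of slope $b+2\xi_2$, where $b$ is nonrandom. A maximizer $y\in J_k$ satisfies $g'(y)=0$. Therefore, for $z\in I_k$,

$$\big|g(z)-g(y)-\tfrac12(b+2\xi_2)(z-y)^2\big|\le2E|z-y|.$$

Since $|z-y|\ge\delta$ in the definition of ambiguity, it forces $|b+2\xi_2|\le4E/\delta+2\omega_k/\delta^2$. This restriction does not involve $\xi_1$, so the conditional form of (8) yields

$$\pi_k\le C\Big(\frac{\omega_kw_k}{\delta}+\frac{\omega_k^2}{\delta^3}\Big),\qquad w_k=\min(1,E/\delta).\tag{9}$$

For the two extreme cells, (9) holds with $w_k=1$.

Finally let $s<2$, and let $H_k$ be $\max_{J_k}g$ minus the maximum of $g$ over all cells with $|k'-k|\ge2$. Given the other variables, $H_k$ is affine in $\xi_{lk}$, with slope $l^{-3}\delta^s$. An exponential variable satisfies $\mathbb P(c\le\xi\le c+u)\le u\,\mathbb P(\xi>c)$ for every real $c$. Hence

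$$\mathbb P(0\le H_k\le v)\le vl^3\delta^{-s}\,\mathbb P(H_k>0).$$

At most two of the $H_k$ are positive, so

$$\sum_{k:\,\omega_k\le v}\pi_k\le2vl^3\delta^{-s}.\tag{10}$$

*Step 4: summation.* We claim that, for $t^{2\alpha}\le\delta\le1/4$,

$$\|\pi\|_{(1)}\le CL^5t^{2\beta}\delta^{-r_*}.\tag{11}$$

In this range $l\le CL$. If $s\ge2$, Lemma A1 and Hölder's inequality give $\|w\|_{(1)}\le CL\delta^{-(3-s)_+}$. Since $w_k\le1$, we have $\|\omega w\|_{(1)}\le\varepsilon\|w\|_{(1)}^{1-\kappa}$. By (7) and (9),

$$\|\pi\|_{(1)}\le CL\varepsilon\,\delta^{-1-(1-\kappa)(3-s)_+}+CL^4(t^{2\alpha}/\delta)^2.$$

This implies (11), because $(3-s)_+\le1/(s-1)$ and $r_*\le2$.

If $s<2$, take $v=\varepsilon\delta^{(s-1)\kappa}$. Then (10) is at most $CL^3\varepsilon\delta^{-r_*}$. If $\kappa=0$, no cell has $\omega_k>v$. Otherwise, by (7) and (8), these cells contribute at most

$$8\delta^{-1}\varepsilon^{1/\kappa}v^{1-1/\kappa}=8\varepsilon\delta^{-r_*}.$$

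This proves (11). Summing over the $O(L)$ scales, we obtain

$$\mathbb E\int\bar\Delta_N^{r_*}dx\le Ct^{2\beta}+CL^6t^{2\beta}\le CL^7N^{-\beta}.$$

Thus (6) holds almost surely for $f_0+W$, whatever $f_0$ is. $\square$

**Remark 1.** The argument in [3] passes through the uniform error of a derivative estimator, which costs $D/p$ degrees of smoothness. For $s\ge2$, the exponent $\alpha$ has no such loss. On the other hand, [3] concerns every density with the prescribed shape, whereas Theorem 1 concerns almost every density.

**Remark 2.** If $p=\infty$, then $r_*$ is the smaller of $s$ and its conjugate exponent, and $\alpha=\max(1,s-1)/(2s+D)$. This has its minimum $1/(d+5)$ at $s=2$. There is no contradiction with the nesting of the spaces, since a smoother space is shy in a rougher one.

### 3.3. Optimality

The following lemma says that the data cannot reveal a small random coefficient, even when they are used to choose which coefficient to examine.

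**Lemma 1.** *Let $\xi=(\xi_\lambda)$ consist of at most $n$ independent variables, and let $f_\xi\ge c_0>0$ be densities. Suppose that changing one coordinate changes $f_\xi$ by at most $n^{-\eta}$ in $L_\infty$ and $n^{-1/2-\eta}$ in $L_2$, where $\eta>0$. Let $Z$ be an $n$-sample from $f_\xi$, let $\hat\lambda$ be an index computed from $Z$, and obtain $\xi'$ by redrawing the coordinate $\hat\lambda$. Then, for $n\ge n_0(c_0,\eta)$ and every measurable set $A$,*

$$\mathbb P((Z,\xi)\in A)\le\tfrac32\,\mathbb P((Z,\xi')\in A)+1/n.$$

*In particular, if the coordinates are fair coins, any guess of $\xi_{\hat\lambda}$ is wrong with probability at least $1/5$.*

**Proof.** Let $f$ and $g$ differ in one coordinate. Let $R$ be the likelihood ratio of their $n$-samples, $u=(f-g)/g$ and $k=\lceil\log^2n\rceil$. For large $n$, $k|u|\le1$, so $(1+u)^k\le1+ku+k^2u^2$ and $\mathbb E_gR^k\le2$. Hence $\mathbb P_f(R>3/2)\le2(2/3)^{k-1}\le n^{-2}$, and

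$$\mathbb P_f(\cdot)\le\tfrac32\mathbb P_g(\cdot)+n^{-2}.$$

Let $\xi^\lambda$ be $\xi$ with coordinate $\lambda$ redrawn. Apply this inequality to $f_\xi$, $f_{\xi^\lambda}$ and the event $\{\hat\lambda=\lambda,\ (Z,\xi)\in A\}$. Average over the exchangeable pair $(\xi,\xi^\lambda)$, exchange its members, and sum over $\lambda$. $\square$

Below, each coordinate governs a bump of height $a$ and width $h$, where $a$ is a power of $h$ up to logarithms. The lemma then applies to

$$n\asymp(a^2h^D)^{-1+\eta}\tag{12}$$

for any small $\eta>0$, with a smaller constant in place of $\eta$ in its hypotheses.

**Theorem 2.** *Suppose that (A.2) holds, and let $\tilde\Theta_n$ be any sequence of estimators.*

*(i) If $0<r<\infty$ and $\rho>\beta/\max(r,r_*)$, it is false that $\|\tilde\Theta_n-\Theta\|_r=O_{\mathbb P}(n^{-\rho})$ for almost every $f\in\mathcal F$.*

*(ii) Suppose that $s\ge2$ or $p=\infty$, and let $\rho>\alpha$. For almost every $f\in\mathcal F$ and almost every $x$ with $0<\Theta(x)<1$, almost surely,*

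$$|\tilde\Theta_n(x)-\Theta(x)|\ge n^{-\rho}\quad\text{for all large }n\text{ of the form }2^i.$$

**Proof.** *Step 1: proof of (ii).* Fix $0<\gamma<\min(1,s-1)$. We first show that, for almost every $f$ and almost every $x$ with an interior mode,

$$|\partial_yf(y,x)|\le C(f,x)|y-\Theta(x)|^\gamma\quad\text{for all }y.\tag{13}$$

For $p=\infty$ this is an embedding. For $s\ge2$, use the probe $\xi_1(y-1/2)$, and call $I_k$ steep if $E_{1,k}(f_0;x)>\delta^\gamma$. The probability that $\partial_yf_0+\xi_1$ vanishes on $I_k\times\{x\}$ is at most $2E_{1,k}$. By Lemma A1, summing over the steep intervals and integrating in $x$ gives at most

$$2\delta^{-\gamma}\|E_1\|_{(2)}^2\le Cl^2\delta^{1-\gamma}.$$

The Borel–Cantelli lemma now gives (13).

For $m=1,2$, let $\Phi_m$ be smooth, supported in $[-3,3]^D$, with zero integral and $\partial_y^m\Phi_m=1$ on $[-2,2]^D$. Consider the series

$$c\sum_jj^{-2}2^{-js}\sum_\lambda\xi_{j\lambda}\,\Phi_m\big(2^j(y,x)-\lambda\big),\tag{14}$$

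restricted to those $\lambda\in\mathbb Z^D$ for which $2^{-j}(\lambda+[-3,3]^D)$ lies in the unit cube. Use it as a second probe, with $m=1$ and independent coefficients uniform on $[-1,1]$.

It suffices to treat the exceptional densities that exceed a fixed $3c_0>0$. Choose $c$ so that (14) is bounded by $c_0$. Then either no realization of $f=f_0+W$ exceeds $3c_0$, or all of them exceed $c_0$.

For $n=2^i$, choose $h=2^{-j}$ with $n\asymp h^{-(2s+D)(1-\eta)}$. Fix an interior $x$, put $\tilde z=(\tilde\Theta_n(x),x)$, and let $\hat\lambda$ be the index nearest to $\tilde z/h$. If $\tilde z\in[4h,1-4h]^D$, then $\partial_yf(\tilde z)$ is affine in $\xi_{j\hat\lambda}$, with slope $cj^{-2}h^{s-1}$. Lemma 1, applied conditionally on the other levels, gives

$$\mathbb P\big(\tilde z\in[4h,1-4h]^D,\ |\partial_yf(\tilde z)|\le j^{-4}h^{s-1}\big)\le Cj^{-2}+1/n.$$

This is summable in $i$. Hence, for almost every $f$ and $x$, the event almost surely occurs only finitely often. Together with (13), this bounds the error at an interior mode from below by $c(f,x)(j^{-4}h^{s-1})^{1/\gamma}$. Taking $\gamma$ close to $\min(1,s-1)$ and $\eta$ small proves (ii).

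*Step 2: reduction for (i).* We must exclude both $\rho>\alpha$ and $\rho>\beta/r$. The densities all of whose maximizers are interior form a nonempty open set. So (ii) and Fatou's lemma exclude $\rho>\alpha$ when $s\ge2$ or $p=\infty$.

In the other cases, suppose that the rate $n^{-\rho}$ holds outside a shy set, and take for this set a probe $W$ of small norm. Let $f_0$ be random and independent of $W$, with $f=f_0+W\in\mathcal F$. By (3), Fubini's theorem and dominated convergence, under the joint law,

$$\mathbb P(\|\tilde\Theta_n-\Theta\|_r>n^{-\rho'})\to0\quad\text{for every }\rho'<\rho.\tag{15}$$

We construct $f_0$ so as to contradict (15). Let $\Psi$ be a smooth function supported in $[-1,1]\times(-1/2,1/2)^d$ and even in $y$, with $\int\Psi(y,x)\,dy=0$ for all $x$ and $\Psi(0,x)=1$ on $[-1/4,1/4]^d$.

*Step 3: the case $\rho>\alpha$, $s<2$, $p<\infty$.* We confine the mode to a Cantor set, near which narrow bumps cost little in Besov norm.

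Here $\theta>1$. Choose $\gamma<\gamma'<s-1$ close to $s-1$, and $\theta'$ close to $\theta$, so that

$$1+\gamma+\frac{1-\gamma}p>s,\qquad1<\theta'<\frac{1+\gamma-\gamma/p}{\sigma}.\tag{16}$$

Let $\mathcal C\subset[1/4,1/2]$ be a self-similar Cantor set of dimension $\gamma$, with natural measure $\nu$ and distribution function $V$. The function $V$ is $\gamma$-Hölder, and $\mathcal C$ is covered by $Cv^{-\gamma}$ intervals of length $v\le1$.

In one such interval, the points with $V(y+v)-V(y)<\epsilon$ have $\nu$-measure at most $\epsilon$. The same holds for left increments. Take $\epsilon=2c_1v^{\gamma'}$ and sum over dyadic $v$. For small $c_1$, the closed set

$$\mathcal C_0=\{y\in\mathcal C:\ |V(z)-V(y)|\ge c_1|z-y|^{\gamma'}\text{ whenever }|z-y|\le1\}$$

then has measure at least $1/2$.

Let $b,u,u'$ be independent and uniform on $[-1,2]$, $[0,1/4]$ and $[0,1/2]$. For a small $c_0>0$, put

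$$g(y,x)=\text{constant}+c_0\Big(by-\int_0^{y-u}V\Big)+W(y,x),\qquad\int g=1.$$

The second differences of the integral, with step $v$, are $O(v^{1+\gamma})$ and vanish outside a set of measure $O(v^{1-\gamma})$. So $g\in\mathcal F$, by (16).

For all large $i$, let $\delta=2^{-i^2}$, $a=i\delta^{1+\gamma}$, and let $h\asymp\delta^{\theta'}$ be dyadic. Tile the slab $\{2^{-i-1}\le x_1-u'<2^{-i}\}$ by cubes $Q$ of side $h$ and center $x_Q$. Let $U_i$ be the union of the concentric cubes of side $h/2$.

Each cell of length $\delta$ has two *sites*, at one quarter and three quarters of its length. For every $Q$ and every cell meeting $\mathcal C+u$, select a site $y_*$ by a fair coin, and add

$$a\Psi\big((y-y_*)/h,(x-x_Q)/h\big).$$

By (A2), the bumps with index $i$ have total norm at most $Ca\delta^{-\gamma/p}h^{-\sigma}$. This is summable in $i$, by (16). Adding all the bumps to $g$ defines $f=f_0+W\in\mathcal F$.

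We now locate the mode of $g$. Put

$$A(y,x)=\sup_{z\ne y}\frac{|\partial_yW(z,x)-\partial_yW(y,x)|}{|z-y|^{\gamma'}}.$$

Splitting $|z-y|$ into dyadic ranges and using Lemma A1 gives

$$\|A\|_p\le C\|W\|\sum_ll\,2^{-l(s-1-\gamma')}\le C\|W\|.$$

Draw $x$ uniformly from $U_i$, and let $\mathcal C_1=\{y\in\mathcal C_0:A(y+u,x)\le c_0c_1/2\}$. If $y$ has law $\nu$, the random shifts give $(y+u,x)$ a density bounded by a constant depending only on $d$. For small $\|W\|$, Markov's inequality yields $\mathbb E\,\nu(\mathcal C_1)\ge1/4$.

Set $T(y)=V(y)-\partial_yW(y+u,x)/c_0$. For small $\|W\|$, it takes its values in $[-1,2]$, and

$$\partial_yg(y+u,x)=c_0(b-T(y)).$$

For $y\in\mathcal C_1$, the increment $T(z)-T(y)$ lies between $1/2$ and $3/2$ times $V(z)-V(y)$. This has two consequences. First, $T(\mathcal C_1)$ has Lebesgue measure at least $\nu(\mathcal C_1)/2$, so

$$\mathbb P(b\in T(\mathcal C_1))\ge1/24.$$

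Second, if $b=T(y)$ with $y\in\mathcal C_1$, then $y+u$ maximizes $g(\cdot,x)$, and $g(\cdot,x)$ is within $C\delta^{1+\gamma}<a$ of its maximum on the cell of $y+u$. At the selected site of this cell, $f(\cdot,x)$ therefore exceeds $\max g(\cdot,x)$. Hence $\Theta(x)$ lies within $h$ of some selected site.

The event $b\in T(\mathcal C_1)$ does not depend on the coins. On it, for large $i$, an error below $\delta/8$ implies that the site nearest to $\tilde\Theta_n(x)$ is selected. Take $n$ as in (12), and apply Lemma 1 conditionally on everything except the coins with index $i$. The error at $x$ is at least $\delta/8$ with probability at least $1/120$.

Thus, with probability at least $1/240$, this error occurs on at least a fraction $1/240$ of $U_i$, and then $\|\tilde\Theta_n-\Theta\|_r\ge c2^{-i/r}\delta$. Finally, $2^{-i}=n^{-o(1)}$ and

$$\frac{\log(1/\delta)}{\log n}\longrightarrow\frac1{(1-\eta)(2+2\gamma+D\theta')}.$$

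The limit can be made arbitrarily close to $\alpha$, which contradicts (15).

*Step 4: the case $\rho>\beta/r$.* Start from the density

$$\tfrac{11}{12}+(y-\tfrac12)^2+(x_1-\tfrac12)(y-\tfrac12).$$

It is strictly convex in $y$. Its derivative in $y$ is at most $-1/2$ at $y=0$ and at least $1/2$ at $y=1$. Hence every function close to it in $C^1$ has all its maximizers in $\{0,1\}$.

For all large $j$, let $h=2^{-j}$ and $a=j^{-2}h^\sigma$, and add

$$a\sum_{\lambda\in\mathbb Z^d}\xi_{j\lambda}\Psi\big((y-1)/h,\ x/h-\lambda-u_j\big).$$

The signs $\xi_{j\lambda}$ are fair, the shifts $u_j$ are uniform on $[0,1]^d$, and all are independent. By (A2), level $j$ has norm $O(j^{-2})$. This defines $f_0$, and $f=f_0+W$ is close in $C^1$ to the starting density.

Condition on $W$ and on all levels except $j$. Let $G(x)$ be $f(1,x)-f(0,x)$ with level $j$ removed. It is close to $x_1-1/2$ in $C^1$, so $U=\{|G|<a\}$ has measure at least $a/2$.

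Fix $x\in U$. With probability $2^{-d}$, one of the bumps of level $j$ takes the value $\pm a$ at $(1,x)$. Its sign then determines whether $\Theta(x)$ is $0$ or $1$. With $n$ as in (12), Lemma 1 shows that the error at $x$ is at least $1/2$ with probability at least $2^{-d}/5$.

As before, $\|\tilde\Theta_n-\Theta\|_r\ge ca^{1/r}$ with probability bounded away from zero. Since $\log(1/a)/\log n\to\beta/(1-\eta)$, this contradicts (15). $\square$

## 4. On a General Estimation Method: Uniform Convergence of the Graph

The last construction also shows that no estimator of $\Theta$ is consistent in the uniform norm for almost every $f$, because a jump cannot be located exactly. We therefore consider the graph

$$\Gamma_f=\{(y,x):\ f(y,x)=\max f(\cdot,x)\}.$$

For a compact set $K\subset(0,1)^D$, the error is measured by the localized Hausdorff distance

$$d_K(\Gamma,\Gamma')=\max\Big\{\sup_{z\in\Gamma\cap K}\operatorname{dist}(z,\Gamma'),\ \sup_{z\in\Gamma'\cap K}\operatorname{dist}(z,\Gamma)\Big\}.$$

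A point $(y_0,x)\in\Gamma_f\cap(0,1)^D$ is *flat* if $\partial_y^2f(y_0,x)=0$. We call $f\in C^4$ *transversal* if, at every point $(y_0,x)\in\Gamma_f\cap(0,1)^D$, the following vectors of $\mathbb R^d$ are linearly independent:

- $\nabla_xf(y_i,x)-\nabla_xf(y_0,x)$, where $y_i$ ranges over the other maximizers of $f(\cdot,x)$;
- in addition, if the point is flat, $\nabla_x\partial_yf(y_0,x)$ and $\nabla_x\partial_y^2f(y_0,x)$.

Put $m=\min(d,2)$. The next result is a counterpart of Proposition 1 of [3] that allows ties and flat peaks. It is deterministic, so it applies to any sufficiently smooth estimator of $f$ and any sample size.

**Proposition 1.** *Let $f$ be transversal and let $K\subset(0,1)^D$ be compact. There is a constant $C$ such that every $g$ with $g,\dots,\partial_y^mg$ continuous satisfies*

$$d_K(\Gamma_g,\Gamma_f)\le C\max_{0\le i\le m}\|\partial_y^i(g-f)\|_\infty.$$

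*If $K$ contains no flat point, the same holds with $m=1$.*

**Proof.** Let $\varepsilon$ be the maximum on the right. We may assume that it is small. Let $(g_1,g_2)$ be $(f,g)$ or $(g,f)$. For small $\varepsilon$, the set $\Gamma_g\cap K$ lies in any given neighborhood of $\Gamma_f\cap K$. By compactness, it suffices to fix $(y_0,x_0)\in\Gamma_f\cap K$ and show that every nearby $(y,x)\in\Gamma_{g_1}$ is within $C\varepsilon$ of $\Gamma_{g_2}$.

Let $y_1,\dots,y_k$ be the other maximizers at $x_0$. Transversality gives $k\le d$. Take small disjoint intervals $N_i$ around the $y_i$, $0\le i\le k$. For covariates close to $x_0$ and small $\varepsilon$, all maximizers of $g_1$ and $g_2$ lie in $\bigcup N_i$.

Suppose first that $(y_0,x_0)$ is flat, which requires $d\ge2$. By transversality, there are $v,w\in\mathbb R^d$ such that, for $|u|\le1$, the derivatives at $x_0$ in the direction $v+uw$ of

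$$f(y_i,\cdot)-f(y_0,\cdot)\ \ (i\ge1),\qquad\partial_yf(y_0,\cdot),\qquad\partial_y^2f(y_0,\cdot)$$

are $-2$, $2u$ and $-2$. Choose the neighborhoods so small that these derivatives vary by less than one on them. Put

$$x'=x+4\varepsilon(v+uw),\qquad H(z)=g_2(z,x')-g_1(z,x).$$

Then

$$H(z)-H(y)\le4\varepsilon-4\varepsilon=0\quad\text{for }z\in N_i,\ i\ge1,\tag{17}$$

and $H''\le2\varepsilon-4\varepsilon\le0$ on $N_0$. Moreover, $H'(y)\ge2\varepsilon$ for $u=1$ and $H'(y)\le-2\varepsilon$ for $u=-1$.

Choose $u$ with $H'(y)=0$. Then $y$ maximizes both $H$ and $g_1(\cdot,x)$ on $\bigcup N_i$, so it maximizes their sum. Hence $(y,x')\in\Gamma_{g_2}$.

If the point is not flat, impose only the first group of conditions on $v$, and take $w=0$. By (17), $g_2(\cdot,x')$ has a maximizer $y'\in N_0$. Both $|\partial_yf(y,x)|$ and $|\partial_yf(y',x')|$ are at most $\varepsilon$, while $\partial_y^2f\le-c<0$ nearby. Hence $|y-y'|\le C\varepsilon$. This case uses no second derivative of $g$. $\square$

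**Theorem 3.** *Suppose that (A.2) holds and that $\bar s=s-D/p>4$.*

*(i) Almost every $f\in\mathcal F$ is transversal. For every transversal $f\in\mathcal F$ and every compact $K\subset(0,1)^D$,*

$$d_K(\Gamma_{\hat f_n},\Gamma_f)=O\Big(\Big(\frac{\log^2n}{n}\Big)^{(\bar s-m)/(2\bar s+D)}\Big)\quad\text{a.s.}$$

*(ii) Let $p=\infty$, $K=[1/4,3/4]^D$ and $\rho>(s-m)/(2s+D)$. No set estimator $\tilde\Gamma_n$ satisfies $d_K(\tilde\Gamma_n,\Gamma_f)=O_{\mathbb P}(n^{-\rho})$ for almost every $f\in\mathcal F$.*

**Proof.** (i) By (5), for $i\le2$,

$$\|\partial_y^i(\hat f_n-f)\|_\infty\le C\sum_j2^{j(i+D/2)}\min\big(t_n,2^{-j(\bar s+D/2)}\big)\le Ct_n^{2(\bar s-i)/(2\bar s+D)}.$$

The rate follows from Proposition 1.

Now let $\mathcal P$ be the space of polynomials with zero integral that are affine in $x$ and have degree at most $2d+5$ in $y$. Fix $f_0\in\mathcal A\subset C^4$, and suppose that $f=f_0+W$, $W\in\mathcal P$, is not transversal.

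Then there is a linear relation involving $k\le d+1$ other maximizers, of which $k'$ are interior. It involves $\ell=k$ vectors, or $\ell=k+2$ at a flat point. Treat as unknowns $x$, $y_0$, the interior $y_i$, and the coefficients of the relation, normalized to the unit sphere. They range over a manifold of dimension $d+k'+\ell$. They satisfy:

- $k$ equations $f(y_i,x)=f(y_0,x)$;
- $k'+1$ equations $\partial_yf=0$ at the interior maximizers;
- at a flat point, the two equations $\partial_y^2f(y_0,x)=\partial_y^3f(y_0,x)=0$;
- the $d$ coordinates of the linear relation.

These are $d+k'+\ell+1$ equations of class $C^1$. They are affine in $W$ and unaffected by additive constants. By Hermite interpolation in $y$, their linear part is surjective.

The solutions, with $W$ included, thus form a $C^1$ manifold of dimension $\dim\mathcal P-1$. Its projection on $\mathcal P$ is Lebesgue null. There are finitely many cases, so the uniform law on a ball of $\mathcal P$ gives a probe.

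(ii) Write $\bar y=y-1/2$ and $\bar x_i=x_i-1/2$. Start from a positive density equal to a constant plus a small positive multiple of

$$-\bar y^2\ \text{ if }d=1,\qquad-\bar y^4+\bar x_1\bar y+\bar x_2\bar y^2\ \text{ if }d\ge2.$$

Let $f$ be close to it in $C^4$. If $d=1$, solve $\partial_yf=0$ in $y$. If $d\ge2$, solve $\partial_yf=\partial_y^2f=\partial_y^3f=0$ in $(y,x_1,x_2)$. In both cases, fix the remaining coordinates at $1/2$.

The Jacobian is invertible at the center of the cube. So there is a unique nearby solution $z(f)$, and $|z(f)-z(g)|\le C\|f-g\|_{C^3}$. Since $\partial_y^{2m}f<0$, Taylor's formula gives $z(f)\in\Gamma_f$. Also $\partial_y^mf(z(f))=0$.

Argue as in Step 2 of Theorem 2. Obtain $f_0$ by adding the series (14), with fair signs and a small $c$, and put $f=f_0+W$. Condition on $W$ and on all levels except $j$, and let $h=2^{-j}$.

Level $j$ moves $z(f)$ by $O(h^{s-3})=o(h)$. Hence, for large $j$, there is an index $\lambda$, independent of the signs of level $j$, such that $z(f)$ always lies in $h\lambda+[-h,h]^D$.

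Let $f^+$ and $f^-$ differ only in the sign $\xi_{j\lambda}$. Then

$$\partial_y^mf^+(z(f^-))=2cj^{-2}h^{s-m}.$$

So $\partial_y^mf^+>0$ on a ball around $z(f^-)$ of radius $\tau=c'j^{-2}h^{s-m}$. This ball contains no point of $\Gamma_{f^+}$, although its center belongs to $\Gamma_{f^-}$. No set is therefore within $\tau/3$ of both graphs for $d_K$.

By Lemma 1, with $n\asymp h^{-(2s+D)(1-\eta)}$, the error is at least $\tau/3$ with probability at least $1/5$. For small $\eta$, this contradicts the analogue of (15). $\square$

**Remark 3.** The order of flatness of a peak does not enter Proposition 1. An error $\varepsilon$ may move a flat maximizer by much more than $\varepsilon$ when $x$ is fixed, but a change of order $\varepsilon$ in $x$ restores it.

## 5. Conclusions

For almost every positive density in $B^s_{p,q}$ with $1+D/p<s<S$, one adaptive estimator recovers the conditional mode without any condition on its peaks. Its exponent in each $L_r$, $0<r<\infty$, is the best that can hold for almost every density. When $s>4+D/p$, the same estimator recovers the graph uniformly over interior compact sets, with the optimal exponent if $p=\infty$.

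The logarithmic factors have not been optimized. For $s<2$ and $p<\infty$, optimality is proved in $L_r$ but not pointwise. The lower bound for $r>r_*$ uses modes at the endpoints, and excluding them might improve the rate when $p<\infty$. The optimal rate for the graph remains open when $s\le4$ or $p<\infty$.

## Appendix A. Besov Spaces

We use the following standard facts [24,25]. The space $B^s_{p,q}$ embeds in $C^k$ when $k<s-D/p$, including noninteger $k$. If $s<2$, it contains every $L_p$ function whose second differences with step $v$ are $O(|v|^{s'})$ in $L_p$ for some $s'>s$. For an integer $k>s$,

$$\|g\|_{B^s_{p,1}}\le C\|g\|_p^{1-s/k}\|g\|_{W^k_p}^{s/k}.\tag{A1}$$

Consequently, for $\varphi\in C_c^\infty(\mathbb R^D)$, $h\le1$ and translates with bounded overlap,

$$\Big\|\sum_ia_i\varphi\big((\cdot-z_i)/h\big)\Big\|\le Ch^{D/p-s}\|a\|_{\ell_p}.\tag{A2}$$

**Lemma A1.** *Suppose that assumption (A.2) holds, that $t\le1/2$, and that $\|(a_\lambda)_{|\lambda|=j}\|_{\ell_p}\le C2^{-j(s+D/2-D/p)}$ for all $j$. Then, for $g\in B^s_{p,q}$ and $i=1,2$,*

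$$\|\omega(a,t)\|_{(1/\kappa)}\le Ct^{2\beta}\log(1/t),\qquad\|E_i(g)\|_{(p)}\le C\|g\|\,l\,\delta^{\min(s-1,i)-1/p}.$$

*If $s\ge2$, then also*

$$\|\omega(a,t)\|_{(2)}\le C\delta^{1/2}t^{2\alpha}\log(1/t),\qquad\|E_1(g)\|_{(2)}\le C\|g\|\,l\,\delta^{1/2}.$$

**Proof.** An index of level $j$ enters $m_{j,k}(a;x)$ for at most $C\max(1,2^{-j}/\delta)$ values of $k$, and for $x$ in a set of measure at most $C2^{-jd}$. Hence

$$\|m_j(a)\|_{(p)}\le C2^{-js}\max(2^j,1/\delta)^{1/p}.\tag{A3}$$

Moreover, $m_{j,k}(a\wedge t;x)\le C2^{jD/2}\tau_j$, where $\tau_j=\min(t,2^{-j})$. Interpolating between these two bounds gives, for $0<\vartheta<1$ and $P=p/\vartheta$,

$$\|\omega(a,t)\|_{(P)}\le C\sum_j(2^{jD/2}\tau_j)^{1-\vartheta}2^{-js\vartheta}\min\big(2^{j/P},\,2^j\delta^{1-1/P}\big).$$

Take $\vartheta=1-2\beta$, so that $P=1/\kappa$, and use the first entry of the minimum. The powers of $2^j$ cancel, leaving $\sum_j\tau_j^{2\beta}\le Ct^{2\beta}\log(1/t)$.

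For $s\ge2$, take $\vartheta=(2+D)/(2s+D)=1-2\alpha$ and use the second entry. The powers cancel again, giving the bound $C\delta^{1-1/P}t^{2\alpha}\log(1/t)$. Here $P\ge2$, since $p(2s+D)>2+3D\ge2(2+D)$. Hölder's inequality, for a measure of total mass $1/\delta$, gives the bound in $\|\cdot\|_{(2)}$.

Next, the wavelet series of $g$ converges in $C^1$. Taylor's formula, applied level by level, gives

$$E_{i,k}(g;x)\le C\sum_j2^j\min(1,2^j\delta)^i\,m_{j,k}(|c(g)|;x).$$

Insert (A3), and sum separately over $j\le l$ and $j>l$. This proves the bound on $E_i$, and the summation requires only $s>1+1/p$.

Finally, if $s\ge2$, then $B^s_{p,q}\subset B^2_{2,\infty}$. This follows from Hölder's inequality if $p\ge2$, and from $s+D/2-D/p>2$ if $p<2$. The same calculation with $s=p=2$ gives the last inequality. $\square$
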